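# Learning Quantum Circuits by Value Injection

Claude

*Autonomous unpublished manuscript*

**Abstract.** A value injection query overwrites some wires of a hidden circuit and observes a single output wire. Kun and Reyzin (COLT 2015) asked for the complexity of learning a quantum circuit's behavior from such queries. We show that the answer depends on which states may be written on the wires. For circuits with $n$ wires, depth $D$, gates of bounded size and unknown wiring, we prove the following.

1. With computational basis states, $2^{\Omega(n)}$ queries are necessary, already at logarithmic depth.
2. With single-qubit states, $\mathrm{poly}(n)\cdot 2^{O(D)}$ time and queries suffice, and $2^{\Omega(D)}$ queries are necessary. In particular, logarithmic-depth circuits are learnable in polynomial time.
3. With entangled states, $\mathrm{poly}(n)$ queries suffice at every depth, even for noisy gates. The algorithm adapts the *policy emulator* of Krishnamurthy, Li and Sekhari from reinforcement learning to circuits.

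The last algorithm also learns classical probabilistic circuits of bounded fan-in, over any alphabet and at any depth, from polynomially many ordinary value injection queries.

## 1 Introduction

Some systems are easier to perturb than to observe. Angluin, Aspnes, Chen and Wu [AACW09] modeled this with *value injection queries*. The learner fixes any set of wires in a circuit of unknown topology and sees only the output. Its goal is to predict the outcome of every such experiment. Boolean circuits of bounded fan-in and logarithmic depth are learnable in polynomial time in this model, whether their gates are deterministic [AACW09] or probabilistic [AACER09]. Both algorithms use *test paths*, which leave one path to the output free and fix all other wires.

Test paths already fail for probabilistic circuits over three letters [AACER09]. Kun and Reyzin [KR15] posed the quantum case as an open problem and showed that the test-path method meets an obstacle there too. We know of no later progress on their question.

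Our starting point is an idea from reinforcement learning. Krishnamurthy, Li and Sekhari [KLS25] evaluate exponentially many policies by building an *emulator*, a model that need not resemble the environment but gives every policy nearly the right value. They compute maximally distinguishing tests inside the model and run them in the environment. When a test fails, resets to the model's own states locate a faulty transition. That transition is refitted, and a potential function bounds the number of refits.

This scheme fits value injection, because an injection is a reset. Experiments take the place of policies, and gates take the place of transitions. The scheme does require that the learner can reset to the states its emulator produces, and in a quantum circuit those states are entangled. We determine what happens with and without this ability (Table 1).

1. **Basis states do not suffice.** A circuit of logarithmic depth can hide a password from them perfectly (Theorem 1).
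2. **Single-qubit states suffice exactly up to logarithmic depth.** The cost is exponential in the depth (Theorems 2 and 3). The upper bound recovers a test-path lemma for unitary gates, stated in terms of commutators.
3. **Entangled states remove the dependence on depth.** Here the scheme of [KLS25] applies in full (Theorem 4). Classical states can always be injected, so the same proof handles probabilistic circuits (Corollary 1).

| | Basis injection | Qubit injection | Joint injection |
|---|---|---|---|
| Depth $O(\log n)$ | ✗ Thm. 1 | ✓ Thm. 3 | ✓ Thms. 3, 4 |
| Any depth | ✗ Thm. 1 | ✗ Thm. 2 | ✓ Thm. 4 |

*Table 1. A ✓ marks polynomial query complexity, and a ✗ marks an unconditional superpolynomial lower bound. Theorem 3 also gives polynomial running time.*

**Paper Outline.** Section 2 defines the model and Section 3 states the results. Section 4 explains the lower bounds. Sections 5 and 6 give the two algorithms, and Section 7 lists open questions. Complete proofs are in the appendices.

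## 2 Preliminaries

### 2.1 Circuits

A *circuit* has $n$ named wires, each carrying one qubit. A *gate* $g$ applies a unitary $U_g$ that maps a set $\mathrm{In}(g)$ of at most $k$ wires to a set $\mathrm{Out}(g)$ of equally many wires. Each wire is produced by at most one gate and read by at most one gate, and the wiring is acyclic. The *depth* is the largest number of gates on a directed path.

A wire that no gate produces is an *input* and carries $|0\rangle$. Among the wires that no gate reads, one is the *output*, on which the Pauli observable $Z$ is measured. The others are discarded.

In a *noisy circuit*, a gate may be any quantum channel with at most $k$ input wires and between $1$ and $k$ output wires. All norms are operator norms.

### 2.2 Interaction Models and Query Complexity

An *experiment* $e=(S,\sigma)$ consists of a set of wires $S$ and a state $\sigma$ with one qubit for each wire of $S$. On each wire of $S$, the arriving qubit is discarded and replaced by the corresponding qubit of $\sigma$. The other wires are *free*. We write $F_C(e)\in[-1,1]$ for the expected output of circuit $C$. A *query* returns one $\pm1$ outcome with this mean.

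Overwriting an entangled qubit can be formalized in more than one way. All our statements refer to the discard-and-replace rule, which is physically realizable. We consider three choices for $\sigma$.

- **Basis injection.** Each wire of $S$ receives $|0\rangle$ or $|1\rangle$.
- **Qubit injection.** $\sigma$ is any product of single-qubit states.
- **Joint injection.** $\sigma$ is arbitrary.

The learner knows the wire names, the output wire, $k$, and a depth bound $D\ge1$. It knows neither the gates nor the wiring.

**Definition 1 (Circuit Emulator).** Let $\widehat C$ be a circuit whose wires include those of $C$, with the same output wire. It is an *$\varepsilon$-emulator* of $C$ for a class of experiments if $|F_{\widehat C}(e)-F_C(e)|\le\varepsilon$ for every $e$ in the class.

This is approximate behavioral equivalence as in [AACER09], and it is the counterpart of the policy emulator of [KLS25]. Our lower bounds ask the learner to emulate only the experiments it can perform. Our upper bounds emulate all joint experiments.

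## 3 Technical Overview of Results

### 3.1 Question 1: Are classical values enough?

#### ▶ Result 1: Impossibility under Basis Injection

**Theorem 1.** Let $m$ be a power of two. There is a family of circuits with common wiring, $6m-1$ wires, $k=2$ and depth $\log_2m+2$ with the following property. Any learner that finds a $1/3$-emulator for basis experiments with probability $2/3$ needs at least $\frac23 2^m-1$ basis queries. This holds even if queries return $F_C(e)$ exactly.

### 3.2 Question 2: Are unentangled states enough?

#### ▶ Result 2: Impossibility for Deep Circuits

**Theorem 2.** For every sufficiently large $D$, there is a family of circuits with common wiring, $D^{O(1)}$ wires, $k=9$ and depth at most $D$ with the following property. Any learner that finds a $1/3$-emulator for qubit experiments with probability $2/3$ needs $2^{\Omega(D)}$ qubit queries.

After padding with idle wires, this rules out polynomial query complexity for every depth bound $\omega(\log n)$.

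#### ▶ Result 3: Positive Result for Shallow Circuits

Let $\Sigma$ be the set of the six eigenstates of the Pauli matrices $X,Y,Z$.

**Theorem 3.** For any circuit of depth at most $D$, with probability at least $1-\delta$, ProbeFit (Algorithm 1) returns an $\varepsilon$-emulator for all joint experiments. It injects only products of states from $\Sigma$ and makes
$$n^{k+2}\,2^{O(kD)}\,\varepsilon^{-2}\log(2n/\delta)$$
queries. For fixed $k$, it runs in time $\mathrm{poly}(n,2^D,1/\varepsilon,\log(1/\delta))$.

This is the quantum analogue of the theorems of [AACW09, AACER09]. By Theorem 2, the exponential dependence on $D$ cannot be avoided.

#### ▶ Result 4: Positive Result under Joint Injection

**Theorem 4.** For any noisy circuit of any depth, with probability at least $1-\delta$, InjectRefit (Algorithm 2) returns a noisy circuit that is an $\varepsilon$-emulator for all joint experiments. It makes
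$$n^{2k+3}\,2^{O(k)}\,\varepsilon^{-2}\,\mathrm{polylog}(n,1/\varepsilon,1/\delta)$$
joint queries.

The proof also applies to the probabilistic circuits of [AACER09]. There, each wire carries one of $s\ge2$ symbols, drawn from a distribution determined by at most $k$ other wires. The wiring is acyclic and fan-out is unrestricted.

**Corollary 1.** Every such circuit can be learned from $n^{k+4}s^{O(k)}\varepsilon^{-2}\,\mathrm{polylog}(n,1/\varepsilon,1/\delta)$ ordinary value injection queries. With probability at least $1-\delta$, the learned circuit's output distribution is within $\varepsilon$ of the truth in total variation on every experiment.

The algorithms of [AACER09] need logarithmic depth, and for $s\ge3$ they use stronger *function* injection queries. They do run in polynomial time, whereas Theorem 4 and Corollary 1 bound only queries. Learning at unbounded depth is NP-hard even for deterministic circuits [AACW09].

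## 4 Main Ideas for Lower Bounds

As in [KLS25], the hard instances are combination locks on which resets reveal almost nothing. Our locks output a parity of many bits. Each bit is deterministic if the learner guesses its secret, and uniform otherwise. To isolate one secret, the learner must overwrite the remaining terms of the parity.

**Construction for Theorem 1.** The parity is computed in the Hadamard basis. A computational basis state is a uniformly random value in that basis, so overwriting any term erases the signal.

**Construction for Theorem 2.** Now the learner can write in any basis. We therefore carry each bit on three wires, as the eigenvalue of an observable with no product eigenvectors. An untouched triple can transmit perfectly, but every injection on it loses a constant factor of the signal. We then arrange the parity network so that isolating a few secrets requires overwriting $\Omega(D)$ triples.

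The proofs are in Appendix B.

## 5 ProbeFit: Algorithm and Results for Shallow Circuits

### 5.1 Probes

A *probe* $p$ for a wire $w$ consists of a directed path of wires from $w$ to the output, together with a state from $\Sigma$ for every wire off the path. Suppose we inject these states, inject $\rho$ on $w$, and leave the rest of the path free. The mean output is then $\mathrm{tr}(A_p\rho)$ for a single-qubit observable $A_p$ with $\|A_p\|\le1$. If gate $g$ produces $w$, we put
$$B_p=U_g^\dagger A_pU_g ,$$
which is an observable on $\mathrm{In}(g)$.

Let $J$ be a set of wires off the path and let $\beta\in\Sigma^J$. We write $f_p(\beta)$ for the mean output when $\beta$ replaces the probe's states on $J$ and the whole path, including $w$, is free. We write $f_p(\beta,\psi)$ for the mean output when in addition $\psi$ is injected on $w$. If $\beta$ and $\beta'$ differ only at a wire $v$, define
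$$\mathrm{score}=|f_p(\beta)-f_p(\beta')|-2\max_{\psi\in\Sigma}|f_p(\beta,\psi)-f_p(\beta',\psi)|.\tag{1}$$
A positive score will certify that $v$ is an input of the gate producing $w$.

### 5.2 The Algorithm and Analysis Sketch

Set $L=k6^k$, $\kappa=\varepsilon/(6nL^D)$ and $\eta=\kappa/(13k4^k)$.

> **Algorithm 1: ProbeFit**
>
> 1. Set $\mathrm{Par}(w)=\emptyset$ for every wire. The only *known* probe is the one for the output wire, with $|0\rangle$ on all other wires.
> 2. While some known probe $p$, for a wire $w$, is unprocessed:
>    - Estimate $f_p(\beta)$ and $f_p(\beta,\psi)$ to accuracy $\eta$, for all $|J|\le k$, $\beta\in\Sigma^J$ and $\psi\in\Sigma$.
>    - Add $v$ to $\mathrm{Par}(w)$ whenever an estimated score for $v$ exceeds $6\eta$.
>    - Close the set of known probes under *extension*. To extend a probe for a wire $u$, prepend some $v\in\mathrm{Par}(u)$ to its path and put any states from $\Sigma$ on $\mathrm{Par}(u)\setminus\{v\}$.
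> 3. For each known probe $p$ for a wire $w$, estimate Pauli coefficients to form $\widehat A_p$ from the values $f_p(\emptyset,\psi)$, and to form $\widehat B_p$ on $\mathrm{Par}(w)$ from the values $f_p(\beta)$ with $J=\mathrm{Par}(w)$.
> 4. In a bipartite graph on two copies of the wires, join $v$ on the left to $w$ on the right when $v\in\mathrm{Par}(w)$. Call each component that has an edge a *block*.
> 5. Pad each block to $k$ inputs and $k$ outputs with new wires. Search a $\kappa/4$-net of unitaries for $V$ such that $\|V^\dagger\widehat A_pV-\widehat B_p\otimes I\|\le3\kappa$ for all known probes of the block's outputs.
> 6. Return the circuit formed by these gates.

The fitted gates may be far from the true ones, since they agree only on probes. This is enough because conjugation by a unitary preserves products of observables. An error that nearly commutes with the probe observables entering a gate therefore nearly commutes with those leaving it. Each gate costs a factor of $L$, which accounts for the $2^{O(kD)}$ in Theorem 3. The proof is in Appendix C.

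## 6 InjectRefit: Algorithm and Main Results

### 6.1 Algorithm Overview

ProbeFit lets errors grow by a constant factor per layer. Following [KLS25], we now prevent this growth by checking the emulator against real runs that start from the emulator's own states.

In this section we regard each input wire as produced by a gate with no inputs. A *slot* is a pair $(I,J)$ of disjoint sets of wires with $|I|\le k$ and $1\le|J|\le k$. The channels from $I$ to $J$ form a convex body $\mathcal K_{I,J}$ of dimension at most $d=16^k$. Each slot has a confidence set $\mathcal P_{I,J}\subseteq\mathcal K_{I,J}$. A noisy circuit on the given wires is *admissible* if each of its gates $(I,J,\Lambda)$ has $\Lambda\in\mathcal P_{I,J}$.

**Definition 2 (Advancing an Experiment).** Let $e=(S,\sigma)$, and let $g=(I,J,\Lambda)$ with $I\subseteq S$. The experiment $e\oplus g$ injects on $S\cup J$. To obtain its state, apply $\Lambda$ to the qubits $I$ of $\sigma$, keep the outputs for wires in $J\setminus S$, discard the other outputs, and place fresh copies of $|0\rangle$ on $I$.

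In words, the learner performs the candidate gate itself and injects the result.

Set $r=\varepsilon/(12nd)$ and $\xi=r/(d+4)$. Every estimate below has accuracy $\xi$.

> **Algorithm 2: InjectRefit**
>
> 1. Set $\mathcal P_{I,J}=\mathcal K_{I,J}$ for every slot.
> 2. While there are admissible $C_1,C_2$ and an experiment $e$ with $|F_{C_1}(e)-F_{C_2}(e)|>\varepsilon$:
>    - *Test.* For each of $C_1$ and $C_2$, list its gates $g_1,g_2,\dots$ in topological order. Put $e_0=e$ and $e_j=e_{j-1}\oplus g_j$. Estimate every $F_C(e_j)$.
>    - *Locate.* Over both lists, take the step whose two consecutive estimates differ most. Let its gate be $g_j=(I,J,\Lambda_j)$, and let $y$ be the estimate of $F_C(e_{j-1})$.
>    - *Refit.* Estimate $\ell(\Lambda)=F_C(e_{j-1}\oplus(I,J,\Lambda))$ at the vertices of a maximum-volume simplex in $\mathcal K_{I,J}$. Let $\widehat\ell$ be the affine interpolant. Intersect $\mathcal P_{I,J}$ with $\{\Lambda:|\widehat\ell(\Lambda)-y|\le r\}$.
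>    - *Retire.* If this slot has now been refitted more than $d\log_2(1/\xi)$ times, set $\mathcal P_{I,J}=\emptyset$.
> 3. Return any admissible circuit.

### 6.2 Refitting and the Potential Function

Advancing through a true gate does not change the mean output. Advancing through all the gates of an emulator turns the true mean into the emulator's prediction. A wrong prediction therefore produces a visible jump at one gate, with a loss of only a factor $n$.

Two features have no counterpart in [KLS25]. First, the wiring is unknown, so an emulator may order the wires incorrectly. The test remains valid because it compares two real experiments. Second, a slot that is absent from the true circuit contains no correct channel. We use volume as a potential to show that a true slot is refitted only a few times, so any slot refitted more often can be retired. The proof is in Appendix D.

## 7 Discussion

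The learnability of a quantum circuit by injection depends on whether the learner can prepare the states that flow through it. We leave three questions open.

- *Gate size.* Is the factor $n^{\Theta(k)}$ in our query bounds necessary?
- *Limited entanglement.* What is the complexity when $\sigma$ is a product of states on boundedly many wires each?
- *Running time.* For which classes of deep circuits can the search in Algorithm 2 be done efficiently?

## A Additional Related Works

**Value Injection.** Building circuits backward along test paths is due to [AACW09, AACR08, AACER09]. The first two papers also learn deterministic circuits of any depth when counterexamples are supplied, by using each counterexample to eliminate a candidate gate. This is the closest classical precursor of Algorithm 2.

**Emulators.** The loop of distinguishing tests, real rollouts, localization and refitting comes from [KLS25]. Their potentials are the size of a confidence set and the regret of mirror descent. Our maximum-volume simplex is a barycentric spanner [AK04].

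**Quantum Circuits.** Huang et al. [HLB+24] learn constant-depth circuits from the images of single-qubit observables. They measure all output qubits and have no access to internal wires. Our commutator recursion is in the style of Lieb and Robinson [LR72], and Lemma 4 uses the higher-order singular value decomposition [DDV00].

**Tampering.** Hiding a secret from an adversary who overwrites wires is the subject of tamper-resilient circuits [IPSW06]. In our lower bounds, the adversary may overwrite any number of wires.

## B Proof of Lower Bounds

### B.1 Proof of Theorem 1

For $s\in\{0,1\}^m$, the circuit $C_s$ has input wires $x_i,a_i$ for $i\le m$. A two-qubit gate applies the Hadamard gate $H$ to $a_i$, controlled on $x_i=s_i$, and the control is then discarded. The $m$ remaining qubits enter a complete binary tree of CNOT gates. Each CNOT passes on its control and discards its target. A final $H$ produces the output.

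Pulled back through the final $H$, the observable $Z$ becomes $X$. Pulled back through a CNOT, $X$ on the control becomes $X\otimes X$. There are three cases for a basis experiment.

- If the output wire is injected, the answer does not depend on $s$.
- Otherwise, if an input of a CNOT or of the final $H$ is injected, the answer contains a factor $\langle b|X|b\rangle=0$.
- Otherwise, the answer is $\pm1$ if the string on the wires $x_i$ equals $s$, and is $0$ if it does not.

Fix the learner's coins, and answer $0$ in the last two cases. After $q$ queries, these answers are correct for all but at most $q$ strings $s$. The experiment that injects only $x=s$ has value $1$ on $C_s$ and value $0$ on every other member of the family. So one hypothesis is a $1/3$-emulator for at most one member. For uniform $s$, the success probability is at most $(q+1)/2^m$. ∎

### B.2 Proof of Theorem 2

We first construct the three-wire encoding and the parity network.

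**Lemma 1 (Fragile Encoding).** There are a three-qubit unitary $W$ and a constant $\gamma\in(0,1)$ with the following property. Start from any product state, apply $W$, replace a nonempty set of the qubits by a product state, and apply $W^\dagger$. Then $Z$ on the first qubit has mean at most $\gamma$ in absolute value.

*Proof.* Let $M=(X^{\otimes3}+Z^{\otimes3})/\sqrt2$. The two terms anticommute and are traceless, so $M$ has eigenvalues $\pm1$ with four-dimensional eigenspaces $E_\pm$. Given unitaries $W_\pm:\mathbb C^4\to E_\pm$, define
$$W(|0\rangle\otimes v)=W_+v,\qquad W(|1\rangle\otimes v)=W_-v.$$
Then $WZ_1W^\dagger=M$.

Consider the twelve two-dimensional subspaces in which a given pair of qubits is in a given Bell state. On each of them, $M$ acts on the remaining qubit as $(\pm X\pm Z)/\sqrt2$. Each is therefore spanned by vectors $u_+\in E_+$ and $u_-\in E_-$. Choose $W_\pm$ so that all the resulting two-qubit vectors $v_\pm=W_\pm^\dagger u_\pm$ are entangled. Haar-random choices do this almost surely. No nonzero vector $a|0\rangle v_++b|1\rangle v_-$ is then a product of three qubit states. Hence $W$ maps no pure product state into any of the twelve subspaces.

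By convexity, we may assume that all the single-qubit states involved are pure. After the replacement, the state is $\psi\otimes\rho$, where $\psi$ is one of the replaced qubits. By Cauchy–Schwarz,
$$|\mathrm{tr}(M(\psi\otimes\rho))|=\frac{|\langle X\rangle_\psi\langle XX\rangle_\rho+\langle Z\rangle_\psi\langle ZZ\rangle_\rho|}{\sqrt2}\le\sqrt{\frac{\langle XX\rangle_\rho^2+\langle ZZ\rangle_\rho^2}{2}} .$$
This is less than $1$ unless $\rho$ is a Bell state. If a second qubit was replaced, then $\rho$ is a product state. If not, the choice of $W$ excludes a Bell state. The mean is continuous on a compact set of choices, so a uniform $\gamma<1$ exists. ∎

**The Parity Network.** For a large integer $K$, let $h=2\lceil2\log_2K\rceil$, $m=2^h$ and $t=Kh/2$. A *stage* with matrix $G\in\mathbb F_2^{m\times m}$ is a classical network with $m$ entry edges and $m$ exit edges.

- Entry $b$ is copied $m$ times by a complete binary tree.
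- Its $a$-th copy passes through a node that multiplies it by $G_{ab}$.
- A complete binary XOR tree sums these products over $b$ to give exit $a$.

Chain $K$ stages together and feed them from $m$ source nodes. The first exit of the final stage leads to an output node, and the other exits of that stage are discarded. The network has $O(Km^2)=K^{O(1)}$ edges and depth $K(2h+1)+2=\Theta(t)$. Given $D$, we take the largest $K$ for which this depth is at most $D$.

For a set $R$ of edges, let $\lambda_R\in\mathbb F_2^m$ be the linear form in the sources that the network computes when the edges of $R$ are set to zero.

**Lemma 2 (Few Cuts Cannot Isolate a Source).** For large $K$, the matrices can be chosen so that $\lambda_\emptyset\neq0$, and so that whenever $|R|\le t$, the form $\lambda_R$ is zero or has weight greater than $t$.

*Proof.* Choose the matrices uniformly and independently, and fix $R$ with $|R|\le t$. Number the stages starting from the output. An edge shared by two stages is assigned to the stage it enters. Let $\lambda^j$ be the output as a linear form in the values sent into stage $j$, and let $\lambda^0$ select the first exit.

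Call entry $b$ of stage $j$ *open* if its path to some exit $a$ in the support of $\lambda^{j-1}$ avoids $R$. Then $\lambda^j_b$ is the sum of $G_{ab}$ over all such $a$. Given stages $1,\dots,j-1$, the open coordinates of $\lambda^j$ are therefore independent uniform bits, and the other coordinates are zero.

The paths to a fixed exit form its XOR tree, with the leaves extended by edge-disjoint paths. This gives two facts.

(i) *If $\lambda^{j-1}$ has weight greater than $t$, then at least $m-t$ entries are open.* Some exit in the support has an XOR tree that avoids $R$. Each edge of $R$ blocks at most one path to that exit.

(ii) *If stage $j$ has an open entry and contains at most $h/2$ edges of $R$, then at least $\sqrt m/2$ entries are open.* Edge-disjoint subtrees with $1,2,\dots,m/2$ leaves hang off an open path. One of the $h/2+1$ largest avoids $R$, extensions included.

Call a stage *bad* if it has at least $\sqrt m/2$ open entries but $\lambda^j$ has weight at most $t$. For large $K$ we have $t\le\sqrt m/8$. By Hoeffding's inequality, a stage is then bad with probability at most $e^{-\sqrt m/16}\le e^{-K^2/16}$. There are $e^{O(K\log^2K)}$ pairs $(R,j)$, so some choice of matrices has no bad stage for any $R$.

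Fix this choice and suppose $\lambda_R\ne0$. Then every stage has an open entry, and some stage contains at most $t/K=h/2$ edges of $R$. By (ii), the weight exceeds $t$ at that stage. By (i), it exceeds $t$ at every later stage. For $R=\emptyset$, all entries of stage 1 are open, so the same argument gives $\lambda_\emptyset\ne0$. ∎

**Lower Bound Construction.** Replace each edge by three wires and each node by one gate, which acts as follows.

1. It applies $W^\dagger$ to each incoming triple. We call the first qubit of the result a *received* qubit.
2. For each outgoing edge, it takes three new input wires. It flips the first of them, controlled on the node's Boolean function of the received qubits, and then applies $W$ to the triple.
3. The qubits of the incoming triples leave on discarded wires.

Source $i$ has one further input wire. It applies $H^{s_i}$ to that wire and uses the result as its received qubit, where $s\in\{0,1\}^m$ is the secret. The output node outputs its received qubit. Every gate acts on at most nine qubits. Write $F_s$ for the mean output.

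**Reduction to a Classical Network.** Fix a qubit experiment $e$ that leaves the output wire free. Received qubits are used only as controls and then discarded, or are measured at the output. So we may measure them all in the $Z$ basis.

Given the bit sent along an edge, its triple is in the state $W\phi W^\dagger$ for a product state $\phi$, independently of all other triples. Each edge $f$ is thus an independent binary channel. In $\pm1$ notation, it maps $z$ to a bit with mean $\alpha_f+\beta_fz$. If none of its three wires is injected, then $\alpha_f=0$. Otherwise, Lemma 1 gives $|\alpha_f|+|\beta_f|\le\gamma$. In both cases,
$$|\alpha_f|/\gamma+|\beta_f|\le1.\tag{2}$$
The source bits are independent. The mean $\mu_i(s_i)$ of source $i$ is $\langle Z\rangle$ or $\langle X\rangle$ of a fixed single-qubit state. Hence $\mathbb E|\mu_i(s_i)|\le1/\sqrt2$ for uniform $s_i$.

Expand the mean output in reverse topological order. Whenever the current monomial contains the bit received along $f$, replace that bit by $\alpha_f+\beta_f\cdot(\text{bit sent})$. Index each resulting term by the set $R$ of edges at which $\alpha_f$ was chosen. This gives
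$$F_s(e)=\sum_Rc_R\prod_{i\in\mathrm{supp}\,\lambda_R}\mu_i(s_i),\qquad\sum_R|c_R|\gamma^{-|R|}\le1 .$$
The coefficients $c_R$ do not depend on $s$. The inequality holds because, by (2), no replacement increases that sum.

Let $F_\circ(e)=\sum_{R:\lambda_R=0}c_R$, which lies in $[-1,1]$. The terms with $|R|>t$ contribute at most $\gamma^t$ in total, and Lemma 2 applies to all the others. Therefore, for uniform $s$,
$$\mathbb E_s|F_s(e)-F_\circ(e)|\le\gamma^t+2^{-t/2}.\tag{3}$$
If $e$ injects on the output wire, then $F_s(e)$ does not depend on $s$, and we let $F_\circ(e)$ be this value.

**Query Lower Bound.** Run the learner against answers with mean $F_\circ$. This run is independent of $s$. By (3), it can be coupled with the real run so that the two differ with probability at most $q(\gamma^t+2^{-t/2})$ after $q$ queries.

Let $e_s$ inject $H^{s_i}|0\rangle$ on the extra wire of each source $i$, and nothing else. Then $F_{s'}(e_s)=1$ if $s'$ agrees with $s$ on the support of $\lambda_\emptyset$, and $F_{s'}(e_s)=0$ otherwise. So any one hypothesis is a $1/3$-emulator for at most a $2^{-t}$ fraction of the secrets. The success probability is thus at most $2^{-t}+q(\gamma^t+2^{-t/2})$. Since $t=\Omega(D)$, this forces $q=2^{\Omega(D)}$. ∎

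## C Proof for the Shallow-Circuit Algorithm ProbeFit

We condition on all estimates having accuracy $\eta$, and omit tensor factors of the identity.

For a Pauli string $P$ on $j$ qubits, $2^{-j}P$ is a signed average of product states from $\Sigma^j$. Each Pauli coefficient of a Hermitian operator $B$ on $j$ qubits is therefore a signed average of values $\mathrm{tr}(B\beta)$. Step 3 uses these averages. They also give
$$\|B\|\le4^j\max_{\beta\in\Sigma^j}|\mathrm{tr}(B\beta)|.\tag{4}$$

### C.1 Supporting Lemmas

**Lemma 3 (Finding the Wiring).** If $w$ is an input, then $\mathrm{Par}(w)=\emptyset$. If gate $g$ produces $w$, then $\mathrm{Par}(w)\subseteq\mathrm{In}(g)$. In that case, let $p$ be a known probe for $w$, and let $\bar B_p$ be $B_p$ evaluated at $|0\rangle$ on the wires of $\mathrm{In}(g)\setminus\mathrm{Par}(w)$. Once step 3 is complete,
$$\|B_p-\bar B_p\|\le\kappa,\qquad\|B_p-\widehat B_p\|\le\kappa,\qquad\|A_p-\widehat A_p\|\le\kappa .$$

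*Proof.* We argue by induction along the run, so that every known probe follows a true path. Suppose $v$ is not an input of a gate producing $w$. Then the same state $\rho$ arrives on $w$ under $\beta$ and $\beta'$. Hence $f_p(\beta)-f_p(\beta')=\mathrm{tr}(\Delta\rho)$, where $\Delta$ is the difference of the two resulting probe observables. A single-qubit Hermitian operator satisfies $\|\Delta\|\le\sqrt3\max_{\psi\in\Sigma}|\mathrm{tr}(\Delta\psi)|$, so the score (1) is at most $0$. Scores are estimated to within $6\eta$, so $v$ is not added.

Now let $v\in\mathrm{In}(g)\setminus\mathrm{Par}(w)$, and take $J=\mathrm{In}(g)$. These wires lie off the path and are read only by $g$. So $f_p(\beta)=\mathrm{tr}(B_p\beta)$, and the second term of (1) vanishes. Since $v$ was not added, changing its state changes $f_p(\beta)$ by at most $12\eta$. Changing all such wires to $|0\rangle$, one at a time, and applying (4) gives $\|B_p-\bar B_p\|\le12k4^k\eta$.

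Finally, each estimated Pauli coefficient has error at most $\eta$. Thus $\|\bar B_p-\widehat B_p\|\le4^k\eta$ and $\|A_p-\widehat A_p\|\le4\eta$. ∎

A *slice* of an operator $B$ at qubit $v$ is a single-qubit operator obtained by evaluating $B$ at states from $\Sigma$ on all its other qubits.

**Lemma 4 (Slices Control Commutators).** Let $B$ be Hermitian on $j\le k$ qubits. For every operator $T$ on any system containing those qubits,
$$\|[B,T]\|\le6^k\sum_v\ \max_{A\text{ a slice of }B\text{ at }v}\|[A,T]\|.$$

*Proof.* The case $j=0$ is trivial. Give Hermitian operators the normalized trace inner product. For each qubit $v$, take a singular value decomposition $B=\sum_{a=1}^4s^v_a\,G^v_a\otimes N^v_a$ between $v$ and the other qubits. The $G^v_a$ form an orthonormal basis, so $\|G^v_a\|\le\sqrt2$.

Expand $B=\sum_ib_i\bigotimes_vG^v_{i_v}$ over $i\in\{1,\dots,4\}^j$. Since $\sum_{i:i_v=a}b_i^2=(s^v_a)^2$, we have $\sum_{i:i_v=a}|b_i|\le2^{j-1}s^v_a$. The Leibniz rule for commutators gives
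$$\|[B,T]\|\le2^{(j-1)/2}\,2^{j-1}\sum_v\sum_{a=1}^4\|[s^v_aG^v_a,T]\| .$$

When $s^v_a>0$, the operator $s^v_aG^v_a$ is the partial trace of $2^{-(j-1)}BN^v_a$ over the other qubits. The Pauli coefficients of $N^v_a$ have $\ell_2$ norm $1$, and hence $\ell_1$ norm at most $2^{j-1}$. So $s^v_aG^v_a$ is a linear combination of slices at $v$ whose coefficients have $\ell_1$ norm at most $2^{j-1}$. The total constant is $4\cdot2^{5(j-1)/2}\le6^k$. ∎

**Lemma 5 (Local Fit).** Step 5 succeeds. The returned circuit is obtained from $C$ by replacing each $U_g$ with a unitary $V_g$ that acts on $\mathrm{In}(g)$ and on private ancillas, which start in $|0\rangle$ and are then discarded. For every known probe $p$ of a wire in $\mathrm{Out}(g)$,
$$\|V_g^\dagger A_pV_g-U_g^\dagger A_pU_g\|\le5\kappa .$$

*Proof.* Each wire has at most one producer and at most one reader. By Lemma 3, each block therefore lies within a single true gate $g$. Identify the other wires of $g$ with padding wires, and pad further by the identity. Then $U_g$ meets the constraints of step 5 with error $2\kappa$. Since $\|\widehat A_p\|\le2$, its nearest net point meets them with error $3\kappa$.

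Let $V_g$ apply all the blocks inside $g$, and supply an ancilla for each wire of $\mathrm{Out}(g)$ that lies in no block. Let it then permute the qubits so that $\mathrm{Out}(g)$ occupies the same positions as it does under $U_g$. The returned circuit behaves exactly as $C$ does with these replacements.

If $p$ is a probe for an output of a block, the error is at most $\kappa+3\kappa+\kappa$ by Lemma 3. For any other output, $\widehat B_p$ is a scalar. Then $B_p$, and hence every unitary conjugate of $A_p$, lies within $\kappa$ of that scalar. The error is then at most $2\kappa$. ∎

### C.2 Proof of Theorem 3

Fix a joint experiment. Represent it on a single register that holds the inputs, the injected state $\sigma$ and all ancillas, with gates acting in place. The reader of an injected wire uses the corresponding qubit of $\sigma$. The overwritten qubit is never touched again.

Replace the gates $U_1,U_2,\dots$ by $V_1,V_2,\dots$ one at a time, in topological order. When gate $j$ is replaced, all later gates are still the true ones. Define the unitaries
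$$T_j=V_jU_j^\dagger,\qquad T_i=U_iT_{i-1}U_i^\dagger\quad(i>j).$$
For any observable $Q$, we have $\|V_j^\dagger QV_j-U_j^\dagger QU_j\|=\|[Q,T_j]\|$. Take $Q$ to be the output observable pulled back through the later gates. It follows that this replacement changes the mean output by at most $\|[Z,T_{\mathrm{last}}]\|$.

**Proof by Induction.** Count the final measurement as one more step. For a wire $w$ that is read at a step $i>j$, define
$$\nu_w=\max_p\|[A_p,T_{i-1}]\|.$$
Here $p$ ranges over the known probes for $w$, the observable $A_p$ acts on the qubit being read, and an empty maximum is $0$. Gates that do not touch this qubit leave the norm unchanged. There are three cases.

- *The wire is injected, is an input, or is produced before step $j$.* Then $T_{i-1}$ acts trivially on its qubit, so $\nu_w=0$.
- *The wire is free and is produced by gate $j$.* Lemma 5 gives $\nu_w\le5\kappa$.
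- *The wire is free and is produced by a gate $i'>j$.* Then $\|[A_p,T_{i-1}]\|=\|[B_p,T_{i'-1}]\|$. Every slice of $\bar B_p$ at a wire $v\in\mathrm{Par}(w)$ is the observable of an extension of $p$, which is a known probe for $v$. Lemmas 3 and 4 give
$$\nu_w\le2\kappa+6^k\sum_{v\in\mathrm{Par}(w)}\nu_v .$$

In the last case, $\nu_w+\kappa\le L(\max_v\nu_v+\kappa)$. Hence $\nu_w\le6\kappa L^D$ for every wire. The probe for the output wire has $A_p=Z$, and there are at most $n$ gates. The total change in the mean output is therefore at most $6n\kappa L^D=\varepsilon$.

**Query Complexity Bound.** A probe has at most $k6^{k-1}$ extensions, and its path passes through at most $D$ gates. So at most $2L^D$ probes become known, and we abort if this count is exceeded. Each probe requires $n^k2^{O(k)}$ estimates. By Hoeffding's inequality and a union bound, $O(\eta^{-2}kD\log(2n/\delta))$ queries per estimate make all of them accurate with probability $1-\delta$. This gives the stated query bound. The nets have size $\kappa^{-O(4^k)}$, which gives the running time. ∎

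## D Proof of Main Upper Bound

**Lemma 6 (Advancing).** Let $C$ be a noisy circuit.

1. $F_C(e\oplus(I,J,\Lambda))$ is affine in $\Lambda$.
2. If $g$ is a gate of $C$, then $F_C(e\oplus g)=F_C(e)$.
3. Let $g_1,\dots,g_m$ be the gates, in topological order, of any noisy circuit $C'$ with the same wires and output. Then $m\le n$, the experiments $e_0=e$ and $e_j=e_{j-1}\oplus g_j$ are all defined, and $F_C(e_m)=F_{C'}(e)$.

*Proof.* The injected state is affine in $\Lambda$, which gives part 1.

For part 2, the wires of $I$ are read only by $g$, and all outputs of $g$ are overwritten in $e\oplus g$. In both experiments, the rest of the circuit receives the same joint state on $(S\cup J)\setminus I$.

For part 3, each wire is produced by exactly one $g_j$. So $m\le n$, and the inputs of $g_j$ are injected in $e_{j-1}$. The experiment $e_m$ injects on the output wire, so $F_C(e_m)=F_{C'}(e_m)$. By part 2 applied to $C'$, this equals $F_{C'}(e)$. ∎

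Call a slot *true* if the target $C$ has a gate $(I,J,\Lambda^\star)$ in it. We condition on all estimates having accuracy $\xi$.

**Lemma 7 (Refitting).** For a true slot, $\mathcal P_{I,J}$ always contains $(1-\xi)\Lambda^\star+\xi\mathcal K_{I,J}$. Each refit at least halves the volume of $\mathcal P_{I,J}$, and the slot is never retired.

*Proof.* By Cramer's rule, every point of $\mathcal K_{I,J}$ has barycentric coordinates in $[-1,1]$ with respect to a maximum-volume simplex. Hence $|\widehat\ell-\ell|\le(d+1)\xi$ on $\mathcal K_{I,J}$.

*The true channel survives.* By Lemma 6, $\ell(\Lambda^\star)=F_C(e_{j-1})$, which is within $\xi$ of $y$. The function $\ell$ is affine with values in $[-1,1]$. So on $(1-\xi)\Lambda^\star+\xi\mathcal K_{I,J}$, it is within $2\xi$ of $\ell(\Lambda^\star)$. On this set, therefore, $|\widehat\ell-y|\le(d+4)\xi=r$, and the refit keeps all of it.

*The volume halves.* One of $C_1,C_2$ errs on $e$ by more than $\varepsilon/2$. By Lemma 6, some step in its list changes the true mean by at least $\varepsilon/(2n)$. The two estimates at the chosen step thus differ by at least $\varepsilon/(2n)-2\xi$. The second of them is within $(d+2)\xi$ of $\widehat\ell(\Lambda_j)$. Consequently,
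$$|\widehat\ell(\Lambda_j)-y|\ge\frac{\varepsilon}{2n}-r=(6d-1)r .$$
Before the refit, the convex set $\mathcal P_{I,J}$ contains both $\Lambda_j$ and $\Lambda^\star$. So the range of $\widehat\ell$ on it has length at least $(6d-2)r\ge4dr$. The refit keeps only an interval of length $2r$.

Consider a convex body of dimension at most $d$ that has width $\omega$ in some direction, and let $a$ be the largest volume of a cross-section orthogonal to that direction. The two cones over this section show that the body has volume at least $a\omega/d$. A slab of thickness $\theta\omega$ therefore contains at most a fraction $d\theta$ of the volume. In our case $\theta\le1/(2d)$, so the fraction is at most $1/2$.

*The slot is not retired.* Its volume never falls below $\xi^d\,\mathrm{vol}(\mathcal K_{I,J})$. So it is refitted at most $d\log_2(1/\xi)$ times. ∎

**Proof of Theorem 4.** By Lemma 7, the target $C$ is always admissible. When the loop ends, every admissible circuit therefore agrees with $C$ to within $\varepsilon$ on all joint experiments.

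There are at most $(n+1)^{2k}$ slots. The retirement rule limits each of them to $1+d\log_2(1/\xi)$ rounds, whether or not the estimates are accurate. A round makes at most $2n+d+3$ estimates. Let $N$ be the product of these three bounds. By Hoeffding's inequality, $O(\xi^{-2}\log(N/\delta))$ fresh queries per estimate make all estimates accurate with probability $1-\delta$. Since $\xi^{-1}=O(nd^2/\varepsilon)$ and $d=16^k$, the stated bound follows. ∎

**Proof of Corollary 1.** Let an experiment now consist of a set $S$, a distribution over assignments to $S$, and a $\pm1$-valued function of the output symbol. Let $F_C$ be the mean of that function. One ordinary query samples it: draw an assignment, inject it, and apply the function to the answer.

A slot is now a pair $(I,\{w\})$ with $|I|\le k$. Its convex body is the set of conditional distributions for $w$ given $I$, which has dimension at most $d=s^{k+1}$. If $w\in S$, put $e\oplus g=e$. Otherwise, $e\oplus g$ keeps the sampled assignment and extends it by drawing $w$ from the conditional distribution of $g$.

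This operation is affine in the gate. For a true gate, it leaves the joint law of all the wires unchanged. These are parts 1 and 2 of Lemma 6, and part 3 follows from them as before. Lemma 7 and the proof of Theorem 4 then apply unchanged, with at most $n(n+1)^k$ slots. Accuracy $\varepsilon$ for every $\pm1$-valued function of the output gives total variation distance at most $\varepsilon/2$. ∎
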